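# Adaptive Path Planning: A Counting Proof of the Learning Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen's adaptive planner calls a slow planner whenever a fast planner and a memory of past solutions fail. Suppose that goals are independent and identically distributed, that each goal solved by the slow planner is stored, and that a call to that planner succeeds with probability σ. If the configuration space is covered by m sets on each of which the fast planner always succeeds, Chen's main theorem bounds the probability of a call after n problems by (m−1)/(σn), and shows that this order is optimal. We prove the upper bound, with n+1 in place of n, by one pigeonhole count and one averaging step, and we shorten the lower bound. We then derive Chen's conditions for improving the slow planner in this model, and give a self-contained proof of the corresponding failure bound in Chen's randomized model.

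## 1 Introduction

A robot that plans many motions in one environment can reuse its earlier work. Chen [3] studied a natural way to do so. The robot tries to reach each goal from a remembered configuration with a cheap local planner. If that fails, it calls an expensive global planner and remembers part of the answer.

The central result of [3], its Theorem 3, says how quickly the expensive planner becomes unnecessary. Let m locally connected components cover the configuration space, and let calls to the expensive planner succeed with probability σ. After n random training problems, that planner is needed with probability at most (m−1)/(σn). For each n ≥ (m−1)/σ, there is an environment in which it is needed with probability at least (m−1)/(eσ(n+1)). Section 3 spells out the conventions on which these statements rest.

We prove both bounds in Theorem 1. The upper bound comes from counting only the *successful* calls. No run contains more than m−1 of them. Yet if a call is still needed with probability a after n problems, then each of the first n+1 problems produces a successful call with probability at least σa. Hence (n+1)σa ≤ m−1.

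The rest of the paper is not needed for that proof. It derives the training times, treats the randomized model, and checks that the steps we remove from the earlier argument are really gone.

## 2 Related Work

The only earlier proof of the theorem that we know is Chen's [3]. It introduces a failure indicator for each component and each time. It then takes a union bound over the components, averages each component's indicators over time by monotonicity, and bounds each component's total by a geometric waiting time of mean 1/σ. We keep the averaging idea and dispense with the indicator array, the union bound and the waiting times. Our counter appears later in [3], in the cost analysis of Theorem 4 there. The new observation is that it proves the failure bound directly. Our lower bound uses Chen's choice of probabilities and only removes a binomial summation.

A second natural route is the *missing mass*, the probability of the cells that a sample has not hit. Berend and Kontorovich [1] bound its expectation, $\sum_i p_i(1-p_i)^n$, by maximizing each term. That formula is not an upper bound here, because a goal that is solved cheaply is not stored. Section 5 gives a counterexample and a repair. The repaired argument has a better constant, but it needs a stronger assumption on the slow planner, an induction for each component, and a maximization.

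Turning a bound on the number of updates into an error bound is the familiar conversion from on-line to batch learning; see Littlestone [5] and Helmbold and Warmuth [4]. The goals we count resemble the mutually invisible guards of a visibility roadmap [8]. For the randomized model, [3] gives a proof sketch that invokes an estimate from [2]. We use instead the reciprocal argument that is standard for gradient descent [6]. We have not compared it with the proof in [2].

## 3 Algorithmic Framework

The framework is that of [3]. There is a configuration space $S$, an initial configuration $s$, and two planners, fast and slow. Two configurations are *linked* if fast can move between them. This relation is symmetric.

The algorithm Adapt keeps a set of *markers*, initially $V_0=\{s\}$, and never deletes one. Step $j$ runs as follows.

1. A goal $w_j$ is drawn from a fixed distribution, independently of the past.
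2. The procedure Fast scans $V_{j-1}$ in some order, and succeeds at the first marker linked to $w_j$.
3. If Fast fails, slow is called to reach $w_j$ from some marker.
4. If slow succeeds, its path is turned into a chain of consecutively linked configurations, from which the procedure Learn stores new markers.

We call step $j$ a *learning step* if Fast fails and slow succeeds. Two conventions hold throughout.

**(G)** A learning step stores its goal.

**(S)** At each step, given that slow is called, it succeeds with probability $\sigma>0$.

Both are used in [3]: (G) in the proof of Theorem 3, and (S) in the proof of Lemma 1. Neither can be omitted. Without (G), each of a continuum of goals in one component could be reached through a marker linked to no other goal. If σ were only a success rate over all goals, slow could fail forever on a component of probability $1-\sigma$.

Condition (S) is only an average over goals and histories. It holds in particular when slow is *uniform*, meaning that each call succeeds with probability σ whatever the goal and the history.

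## 4 Performance Analysis

We use the variables in Table 1. Calls to slow, fast and Learn cost $1$, $r$ and $c$, respectively.

| Variable | Meaning |
|---|---|
| $A_n$ | Probability, given the first $n$ steps, that Fast fails at step $n+1$ |
| $a_n$ | The expectation $\mathbf EA_n$ |
| $J_n$ | Number of learning steps among the first $n$ steps |
| $E_n$ | Cost of Fast at step $n+1$ |

Table 1: Notation.

**Definition 1** *A planner* improves *slow with failure probability $p$ if its expected cost is below 1 and it fails with probability at most $p$. It does so* effectively *if $p\le1-\sigma$. It* effectively replaces *slow if, in addition, it never calls slow.*

### 4.1 Pessimistic Model

**Definition 2** *In Chen's pessimistic model $\mathcal M_p$:*

1. *Learn stores a minimal subchain that joins the goal to the existing markers.*
2. *$S$ is covered by* components *$S_1,\dots,S_m$, which may overlap, with $s\in S_1$. Any two points of one component, equal or not, are linked.*

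The main theorem says that the worst-case failure probability has order $(m-1)/(\sigma n)$.

**Theorem 1** *Under $\mathcal M_p$, with (G) and (S), every $n\ge0$ satisfies*

$$a_n\le\frac{m-1}{\sigma(n+1)}.\tag{1}$$

*For each $n\ge(m-1)/\sigma$ there is an environment, with uniform slow, in which*

$$a_n\ge\frac{m-1}{e\sigma(n+1)}.\tag{2}$$

**Proof** (1) The goal of a learning step lies in a component with no marker, since Fast failed. After the step, that component has a marker. As $S_1$ has one from the start, there are at most $m-1$ learning steps. Since the memory only grows, $a_0\ge a_1\ge\cdots$. Step $j+1$ is a learning step with probability $\sigma a_j$, so

$$(n+1)\,\sigma a_n\;\le\;\sum_{j=0}^{n}\sigma a_j\;=\;\mathbf EJ_{n+1}\;\le\;m-1.$$

(2) Let the links form a *spider* with center $s$ and legs $s-g_i-t_i$ for $2\le i\le m$. Take $S_1=\{s\}$ and $S_i=\{g_i,t_i\}$. Give each tip $t_i$ probability $1/(\sigma(n+1))$, and give $s$ the remainder, which is nonnegative by the assumption on $n$. Let slow be uniform and return simple paths.

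Fast fails on $t_i$ until slow has solved $t_i$. Until then, each step does so with probability $1/(n+1)$. Therefore

$$a_n=\frac{m-1}{\sigma(n+1)}\Bigl(1-\frac1{n+1}\Bigr)^n\ge\frac{m-1}{e\sigma(n+1)}.\qquad∎$$

The next theorem recovers Chen's conditions for improvability [3, Theorem 5]. Its proof follows Chen's outline, with (1) supplying the failure bound.

**Theorem 2** *Under $\mathcal M_p$, with (G) and (S), the following hold after $n\ge1$ training steps.*

1. *Suppose $\delta=1-r(3m-2)>0$. Then Adapt effectively improves slow if*
$$n\ge\frac{(m-1)(1+\sigma c)}{\sigma\delta}.\tag{3}$$
*If also $\sigma<1$, then Fast effectively replaces slow if*
$$n\ge\frac{m-1}{\sigma(1-\sigma)}.\tag{4}$$
2. *Suppose $2m-1<1/r\le3m-2$. Then Fast improves slow, with failure probability bounded by (1), as long as*
$$(m-1)\Bigl(1-\frac1{m-1}\Bigr)^n>3m-2-\frac1r.\tag{5}$$
3. *Suppose $1/r\le2m-1$. Then there is an environment, with $\sigma=1$, in which neither Adapt nor Fast improves slow.*

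Condition (5) is inequality (9) of [3] with the logarithm cleared.

**Proof** Let $v_1,\dots,v_k$ be a stored subchain, ending at its goal. By minimality, only $v_1$ is linked to a marker from an earlier step, and nonconsecutive members are unlinked. So $s$ and the even-numbered members of all stored subchains are pairwise unlinked, and they number at most $m$. Each subchain has at most one more odd member than even members. Hence

$$E_n\le r|V_n|\le r(2m-1+J_n)\le r(3m-2).\tag{6}$$

*Part 1.* By (6), $E_n\le1-\delta$. Adapt fails with probability $(1-\sigma)a_n$ and has expected cost $\mathbf EE_n+(1+\sigma c)a_n$. Under (3), the second term is below δ by (1). Under (4), inequality (1) gives $a_n\le1-\sigma$.

*Part 2.* Assign each goal to the first component containing it, and let $p_i$ be the probability of assignment to $S_i$. The goals of learning steps go to distinct components other than $S_1$. Counting the components that receive no goal, and using convexity, we get

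$$m-1-\mathbf EJ_n\ge\sum_{i=2}^m(1-p_i)^n\ge(m-1)\Bigl(1-\frac1{m-1}\Bigr)^n.$$

With (5) and (6), this gives $\mathbf EE_n<1$.

*Part 3.* Let the links form a path $s=x_1,\dots,x_{2m}$, with $S_i=\{x_{2i-1},x_{2i}\}$. Let every goal be $x_{2m}$, let slow always succeed, and let Fast scan by increasing index. After the first step, every run of Fast tries $x_1,\dots,x_{2m-1}$, at a cost of $r(2m-1)\ge1$. ∎

### 4.2 Randomized Model

**Definition 3** *In Chen's randomized model $\mathcal M_r$:*

1. *The number of markers added at a learning step is an independent copy of a random variable λ.*
2. *Each marker is linked to each new goal independently with probability $\bar\mu$.*

Here the number of learning steps need not be bounded, so we track the decrease of $A_n$ instead. The result is [3, Theorem 6].

**Theorem 3** *Under $\mathcal M_r$, with uniform slow, suppose that $\alpha=\sigma\bigl(1-\mathbf E(1-\bar\mu)^\lambda\bigr)$ is positive. Then $a_n\le1/(\alpha(n+1))$.*

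**Proof** We have $A_j=(1-\bar\mu)^{|V_j|}$. Given the past, step $j+1$ multiplies $A_j$ by $(1-\bar\mu)^\lambda$ with probability $\sigma A_j$, and otherwise leaves it unchanged. Thus

$$a_j-a_{j+1}=\alpha\,\mathbf E(A_j^2)\ge\alpha a_j^2\ge\alpha a_ja_{j+1}.$$

We may assume $a_n>0$. Dividing by $a_ja_{j+1}$ and summing over $j<n$ gives $1/a_n\ge1/a_0+\alpha n\ge\alpha(n+1)$. ∎

## 5 Application and Verification

We now check what the counting proof uses and how much it loses.

### 5.1 Counting without a Cover

The start and the goals of the learning steps are pairwise unlinked. So if every point is linked to itself, the proof of (1) works without a cover, with $m$ the largest size of a pairwise unlinked set. For a point robot moving along straight segments in a polygon, this is the size of a largest *hidden set* [7]. That number never exceeds the size of a convex cover.

### 5.2 Comparison with Other Arguments

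The missing-mass formula can underestimate $a_n$ even when $\sigma=1$. Take the path from Theorem 2 with $m=3$, and give $x_4,x_5,x_6$ probabilities $2/5,2/5,1/5$. The expected probability of the unsampled components is at most $(3/5)^n$. But if the first goal is $x_4$, later goals at $x_5$ are solved by Fast and store nothing, so $x_6$ remains unsolved until it is drawn. Hence $a_n\ge\frac25\,(\frac45)^{n-1}\frac15$, which is larger for large $n$.

The following theorem shows that the count gives the best constant available under (S). It also repairs the missing-mass argument for uniform slow.

**Theorem 4** *Assume $\mathcal M_p$, (G) and (S).*

1. *The right side of (1) cannot be multiplied by any absolute constant smaller than 1.*
2. *If slow is uniform and $n\ge1$, then*
$$a_n\le\frac{m-1}{\sigma(n+1)}\Bigl(1-\frac1{n+1}\Bigr)^n.$$
*For $n\ge(m-1)/\sigma$, the environment in the proof of (2) attains equality.*

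**Proof** *Part 1.* Fix $k=m-2\ge1$ and $0<\varepsilon<1$. Take $n$ so large that $\sigma=(1-\varepsilon)k/n$ is at most $\varepsilon^2$. On the spider, give $t_m$ probability $1-\varepsilon$, and give each of the other $k$ tips, called *light*, probability $\varepsilon/k$.

We define slow step by step. For $0\le j\le n$, let $b_j$ be the probability that $w_{j+1}$ is a light tip not yet stored. At step $j+1$, slow fails on $t_m$ and succeeds on a light tip with probability $\sigma a_j/b_j$, which enforces (S). This ratio is at most 1. Indeed, (S) at the earlier steps gives $\mathbf EJ_j\le\sigma n=(1-\varepsilon)k$, so

$$b_j=\frac{\varepsilon}{k}\,(k-\mathbf EJ_j)\ge\varepsilon^2\ge\sigma.$$

After step $n+1$, let every call succeed with probability σ. Since $a_n\ge1-\varepsilon$, the ratio of $a_n$ to the bound (1) is at least $(1-\varepsilon)^2k/(k+1)$. This can be made arbitrarily close to 1.

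*Part 2.* Fix $i\ge2$. Let $y_j$ be the probability of the set of goals in $S_i$ that Fast cannot solve from $V_j$. This quantity never increases, and given the past it drops to 0 at the next step with probability at least $\sigma y_j$. Put $f_t(y)=\max_{0\le x\le y}x(1-\sigma x)^t$. Each $f_t$ is nondecreasing and vanishes at 0, so for $t\ge1$,

$$\mathbf E\bigl(f_{t-1}(y_{j+1})\mid\text{past}\bigr)\le(1-\sigma y_j)f_{t-1}(y_j)\le f_t(y_j).$$

Since $f_0(y)=y$, iteration gives $\mathbf Ey_n\le f_n(y_0)$. On $[0,1/\sigma]$, the function $x(1-\sigma x)^n$ is largest at $x=1/(\sigma(n+1))$. Summing over $i\ge2$ gives the bound. Equality was computed in the proof of (2). ∎

In the environment of Part 1, the first $n$ steps make on average $(1-\varepsilon)^2k/\sigma$ calls to slow for the single component $S_m$. For large $k$ this far exceeds $1/\sigma$. Chen's waiting-time estimate needs success probability σ within each component, and it fails there. The proof of (1) applies unchanged, so it does not contain that estimate in disguise.

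## 6 Conclusion

In the pessimistic model, under (G) and (S), Chen's upper bound follows from two facts: at most $m-1$ steps can learn, and the chance of learning never increases. This argument needs only an average success rate for the slow planner, and its constant is optimal under that assumption. A direct calculation on a spider gives the lower bound, and that environment is exactly extremal when the slow planner is uniform and $n\ge(m-1)/\sigma$.
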